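# The Exact Order of Approximability of Optimal Transport With Tempered Exponential Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Amid, Nielsen, Nock and Warmuth regularize optimal transport with tempered exponential measures to obtain sparse plans, and approximate the resulting *regularized measured cost* by Sinkhorn balancing. We determine how accurate any polynomial-time algorithm for this cost can be. Let $1/\lambda$ be the regularization weight, and let $s$ be an explicit parameter that measures how strongly sparsity is enforced. Unless NP $\subseteq$ BPP, the best additive error is $\Theta(s/\lambda)$ for general marginals and $\Theta(\min\{1,s\}/\lambda)$ for uniform marginals. The constants depend on neither the dimension nor the temperature. The second lower bound holds for Euclidean costs between two uniformly weighted point clouds, where the unregularized and the entropic problems are both tractable. It is matched, for $s\ge1$, by an almost-linear time algorithm.

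## 1 Introduction

Regularization entered computational optimal transport (OT) as a way to make the problem easier. An entropic penalty turns a linear program into a matrix scaling problem (Cuturi 2013), at the price of a plan with no zero entry. Much later work has tried to recover sparsity without losing tractability.

Amid et al. (2024) do so with tempered exponential measures (TEMs), indexed by a temperature $t\in[0,1)$. Their regularized measured cost is a linear function of the TEM plan, with a cost matrix $\mathbf M'$ whose signs control the sparsity pattern. They approximate its minimizer by balancing a seed matrix, and assess the error experimentally. This leaves open whether a better seed, or another algorithm, could solve the problem accurately.

We show that none can, and we find the order of the smallest achievable error. The obstruction is present even for uniform marginals. There the unregularized measured cost is an assignment problem, and the regularizer is convex, so the hardness comes from their combination. It appears as soon as $\mathbf M'$ may have positive entries, however small, and it does not fade as $t\to1$ at fixed $s$.

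Two algorithms show that the lower bounds are tight. The one for uniform marginals commits to a random partial assignment and keeps almost all the entropy of the rest of the plan. Proofs are collected in the appendix.

## 2 Definitions

### The Regularized Measured Cost

Fix $t\in[0,1)$, $\lambda>0$ and $n\ge2$. We write
$$\alpha\doteq t^*=\frac1{2-t}\in[\tfrac12,1),\qquad \beta\doteq1-\alpha=\alpha(1-t).$$
Let $\mathbf M\in\mathbb R_+^{n\times n}$ be a cost matrix. A *plan* is a matrix $\mathbf P\ge0$ whose row and column sums are given probability vectors $\mathbf r$ and $\mathbf c$. A tilde denotes the entrywise power $\alpha$, so $\tilde{\mathbf P}$, $\tilde{\mathbf r}$ and $\tilde{\mathbf c}$ are the corresponding TEMs. The tempered relative entropy to the independence table is
$$D_t(\tilde{\mathbf P}\|\tilde{\mathbf r}\tilde{\mathbf c}^\top)=\frac1{1-t}\Big(1-\sum_{ij}P_{ij}^\alpha(r_ic_j)^\beta\Big)\in\Big[0,\frac1{1-t}\Big].$$
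The regularized measured cost $\tilde d^{\,t,\lambda}_{\mathbf M}(\tilde{\mathbf r},\tilde{\mathbf c})$ is the minimum over plans of
$$C(\mathbf P)\doteq\langle\tilde{\mathbf P},\mathbf M\rangle+\frac1\lambda D_t(\tilde{\mathbf P}\|\tilde{\mathbf r}\tilde{\mathbf c}^\top)=\frac1\lambda\Big(\frac1{1-t}+\langle\tilde{\mathbf P},\mathbf M'\rangle\Big),\tag{1}$$
where $M'_{ij}\doteq\lambda M_{ij}-(r_ic_j)^\beta/(1-t)$. The *error* of a plan is $C(\mathbf P)-\min C$. The inputs $t,\lambda,\mathbf M,\mathbf r,\mathbf c$ are rational.

### Sparsity Pressure

Algorithm 2 of Amid et al. (2024) applies Sinkhorn balancing to a *seed* proportional to $[-\mathbf M']_+^{1/\beta}$. It therefore forces a zero wherever $M'_{ij}\ge0$. We measure the strength of this mechanism using the total masses of the TEM marginals.

**Definition 1.** The *sparsity pressure* of an instance is
$$s\doteq(1-t)\cdot\frac{\|\tilde{\mathbf r}\|_1+\|\tilde{\mathbf c}\|_1}2\cdot\max_{ij}\,[M'_{ij}]_+.$$

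When $s=0$, the function $C$ is convex in $\mathbf P$.

### Uniform Marginals

For uniform marginals, $\mathbf X\doteq n\mathbf P$ is doubly stochastic. Put
$$B_{ij}\doteq(1-t)\lambda n^\beta M_{ij}-n^{-\beta},\qquad\Phi_{\mathbf B}(\mathbf X)\doteq\sum_{ij}B_{ij}X_{ij}^\alpha.\tag{2}$$
Every matrix with entries at least $-n^{-\beta}$ arises in this way, and
$$C(\mathbf P)=\frac{1+\Phi_{\mathbf B}(\mathbf X)/n}{(1-t)\lambda},\qquad s=\max_{ij}\,[B_{ij}]_+.\tag{3}$$

**Remark 1.** A difference of $\beta n$ in $\Phi_{\mathbf B}$ is a difference of $\alpha/\lambda$ in $C$.

## 3 Related Work

Entropic OT admits near-linear time approximation (Altschuler, Weed, and Rigollet 2017). The quadratic and Tsallis penalties of Blondel, Seguy, and Rolet (2018) and Muzellec et al. (2017) also give convex problems, as does the regularized *expected* cost of Amid et al. (2024) in the variable $\mathbf P$. We know of no earlier error bound or hardness result for (1). Ghalamkari, Taborsky, and Mørup (2026) still list TEM transport as lacking a guarantee of global optimality.

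The closest lower bounds concern purely concave costs. The unregularized measured cost is one of these; it is the quasimetric studied by Xia (2009). Minimum-entropy coupling is NP-hard (Kovačević, Stanojević, and Šenk 2015), and its approximability is studied by Compton (2025) and, together with power-sum variants, in arXiv:2612.12535. Chen, Li, and Liang (2025) prove inapproximability results for fixed charge transportation, one of them from three-dimensional matching.

Our lower bound for general marginals is a reduction of the same kind. Such arguments cannot apply to uniform marginals, where a concave cost is minimized at a permutation. The new step is to make the regularizer itself create fractional demands.

Our first algorithm uses classical ideas: the chord relaxation of Balinski (1961), and a Shapley–Folkman argument (Aubin and Ekeland 1976). The second needs a random permutation with prescribed marginals and high entropy. Such laws exist by the van der Waerden bound for permanents, and can be sampled approximately with the method of Jerrum, Sinclair, and Vigoda (2004). We obtain one in linear time from Euler splitting (Gabow 1976). Our analysis is an entropy version of the counting argument of Schrijver (1982, 1983).

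## 4 Lower Bounds for Regularized OT With TEMs

### The Error of the Seed

We first note that balancing the seed can be inaccurate even on convex instances.

**Proposition 1.** *For all $t$ and $\lambda$, there is a $2\times2$ instance with uniform marginals and $s=0$ on which the balanced seed has error at least $1/(3(1-t)\lambda)$.*

This is a third of the whole range of the regularization term. Convex programming repairs this example. Our main result shows which part of the error cannot be repaired.

### The Error of Any Efficient Algorithm

**Theorem 1.** *There is an absolute constant $\gamma>0$ with the following property. For all rational $t\in[0,1)$, $\lambda>0$ and $s_0>0$, it is NP-hard to approximate $\tilde d^{\,t,\lambda}_{\mathbf M}$ on instances with $s\le s_0$ to within the following additive errors:*

1. *$\gamma\min\{1,s_0\}/\lambda$, when the marginals are uniform and $M_{ij}=\|\mathbf x_i-\mathbf y_j\|_2^p$ for points of $\mathbb R^{2n}$, for either choice of $p\in\{1,2\}$;*
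2. *$\gamma\min\{1,s_0\}/\lambda$, when the marginals are uniform and the seed is diagonally equivalent to a plan;*
3. *$\gamma s_0/\lambda$, for general marginals.*

*The reductions take $t,\lambda,s_0$ as inputs, so these may vary with $n$.*

The same bounds apply to finding a plan, since its cost can be evaluated. Unless NP $\subseteq$ BPP, they also apply to the expected error of randomized algorithms, by Markov's inequality and with a smaller $\gamma$. Part 2 shows that the feasibility condition assumed by Amid et al. (2024) does not help.

### Interpretation of the Construction

The instance in Part 1 contains a tight cluster of points, the *hub*, inside which $\mathbf M'$ is negative. The hub has three times as many rows as columns. The regularizer makes every hub row keep the same fraction of its mass, namely $1/3$. Outside the hub, $\mathbf M'$ is positive, and concavity makes each row export its other $2/3$ in one piece.

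A column that receives such a piece is left with demand $1/3$. Filling these demands from rows of mass one, with no further splitting, is an exact cover problem. Both the convexity and the concavity have strength proportional to $\beta$, which is why $\gamma$ does not depend on $t$.

## 5 Algorithms That Match the Lower Bounds

We call an entry *positive* if $M'_{ij}>0$ and *nonpositive* otherwise. Sums over the two kinds are written $\sum_+$ and $\sum_-$.

### General Marginals

Discard rows and columns of mass zero, and put $u_{ij}\doteq\min\{r_i,c_j\}$.

> **Algorithm 1: Relax and cancel cycles**
>
> 1. Minimize the convex function $G(\mathbf P)\doteq\sum_+M'_{ij}u_{ij}^{-\beta}P_{ij}+\sum_-M'_{ij}P_{ij}^\alpha$ over plans.
> 2. While the positive entries in the support contain a cycle, push mass around it in a direction that does not increase $G$, until an entry vanishes.

**Theorem 2.** *For every $\varepsilon>0$, Algorithm 1 finds a plan with error at most $(2s+\varepsilon)/\lambda$, in time polynomial in the input size and $\log(1/\varepsilon)$.*

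### Uniform Marginals

For uniform marginals, the error need not grow with $s$. Ignoring the regularizer and solving the assignment problem gives error at most $1/((1-t)\lambda)$. This bound diverges in the entropic limit, so it does not match Theorem 1. To remove the factor $1/(1-t)$, we use the following sampler. Here $\mathrm H$ and $\mathrm I$ denote entropy and mutual information, in nats.

**Proposition 2.** *Let $k\ge2$ be a power of two, and let $\mathbf X$ be doubly stochastic with $k\mathbf X$ integral. In time $O(n^2+nk)$ one can sample a permutation $\pi$ such that $\Pr[\pi(i)=j]=X_{ij}$ and, for every function $Z$ of $\pi$,*
$$\sum_i\mathrm I(\pi(i);Z)\le2n+\mathrm H(Z).$$

An arbitrary Birkhoff decomposition does not have this property. For a uniform cyclic shift and $Z=\pi$, the left side is $n\ln n$, while $\mathrm H(Z)=\ln n$.

Let $k$ be the largest power of two with $k\le n$. Let $h$ be the piecewise linear interpolant of $x^\alpha$ at $0,1/k,2/k,4/k,\dots,1$.

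> **Algorithm 2: Relax, sample and re-solve**
>
> 1. Minimize $G_h(\mathbf X)\doteq\sum_+B_{ij}X_{ij}+\sum_-B_{ij}h(X_{ij})$ over doubly stochastic matrices, choosing a minimizer with $k\mathbf X$ integral.
> 2. Sample $\pi$ by Proposition 2. Let $\mathcal I$ and $\mathcal J$ be the rows and columns that $\pi$ matches through nonpositive entries.
> 3. Minimize $\sum_-B_{ij}h(Y_{ij})$ over doubly stochastic $\mathcal I\times\mathcal J$ matrices supported on nonpositive entries.
> 4. Complete $\mathbf Y$ with the positive entries of $\pi$, and divide by $n$.

Steps 1 and 3 are minimum-cost flow problems with $O(n^2\log n)$ arcs.

**Theorem 3.** *For uniform marginals and all $t,\lambda,\mathbf M$, Algorithm 2 returns a plan with expected error at most $8/\lambda$. Its running time is $n^{2+o(1)}$ times a polynomial in the largest bit length of an input number.*

### The Three Regimes

For uniform marginals and costs in $[0,1]$, put $\lambda_0\doteq n^{-2\beta}/(1-t)$ and $\lambda_1\doteq\lambda_0+n^{-\beta}/(1-t)$. Unless NP $\subseteq$ BPP, Theorems 1–3 give the following table, with absolute constants.

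| Range of $\lambda$ | Best polynomial-time error |
|---|---|
| $\lambda\le\lambda_0$ | arbitrarily small |
| $\lambda_0<\lambda\le\lambda_1$ | $\Theta\big((1-t)\,n^\beta\,(1-\lambda_0/\lambda)\big)$ |
| $\lambda\ge\lambda_1$ | $\Theta(1/\lambda)$ |

The threshold $\lambda_0$ is exactly the value at which the seed can first have a zero entry.

## 6 Conclusions

We determined the polynomial-time accuracy of the regularized measured cost up to absolute constants. In the worst case, intractability begins at the same value of $\lambda$ as sparsity. Our constant $\gamma$ is very small, and we do not know the optimal one. The hard point clouds are high-dimensional, so better accuracy may be possible in fixed dimension.

# Appendix

## A A Primer on Powers and Matchings

### Inequalities for Powers

The *spill* of a nonnegative vector is $\operatorname{sp}(\mathbf x)\doteq\sum_ax_a-\max_ax_a$.

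**Lemma 1.**

(a) *For $u\in[0,1]$, we have $0\le u^\alpha-u\le\beta$.*

(b) *For $x\ge0$ and $x_0>0$, we have $x^\alpha\ge x_0^{-\beta}\big(x-\beta x\ln(x/x_0)\big)$.*

(c) *For $x\in[0,1]$ and $x_0\in[1/3,1]$,*
$$\tfrac\beta4(x-x_0)^2\le x_0^\alpha+\alpha x_0^{-\beta}(x-x_0)-x^\alpha\le6\beta(x-x_0)^2.$$

(d) *If $\mathbf x\ge0$ has sum $z\le1$, then $\sum_ax_a^\alpha\ge z^\alpha+\frac\beta2\operatorname{sp}(\mathbf x)$.*

*Proof.* Part (a) follows from $u\le u^\alpha\le\beta+\alpha u$. Part (b) is $e^{-v}\ge1-v$ with $v=\beta\ln(x/x_0)$.

The lower bound in (c) holds because $-(x^\alpha)''\ge\alpha\beta\ge\beta/2$ on $(0,1]$. By (b) and $\ln u\le u-1$, the middle expression is at most $\beta x_0^{-1-\beta}(x-x_0)^2$, and $x_0^{-1-\beta}\le3^{3/2}<6$.

For (d), write $\sum_ax_a^\alpha-z^\alpha=\sum_{x_a>0}x_a(x_a^{-\beta}-z^{-\beta})$. All terms are nonnegative. Every coordinate other than one largest is at most $z/2$, so its term is at least $(2^\beta-1)x_a\ge\beta x_a/2$. ∎

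### Three-Dimensional Matching

We use the following theorem of Petrank (1994). There is an $\varepsilon_0>0$ such that, given a set $\mathcal E$ of $3q$ elements and a family $\mathcal T$ of triples with each element in at most three triples, it is NP-hard to distinguish:

- *yes-instances*, which contain $q$ disjoint triples;
- *no-instances*, which contain at most $(1-\varepsilon_0)q$ disjoint triples.

Since $|\mathcal T|\le3q$, we may repeat triples to get $|\mathcal T|=3q$. We add a set $\mathcal D$ of $2q$ *dummies*, and call $\mathcal O\doteq\mathcal E\cup\mathcal D$ the *outer columns*. A pair $(T,j)\in\mathcal T\times\mathcal O$ is *foreign* if $j\in\mathcal E\setminus T$, and *allowed* otherwise.

In a yes-instance, the *canonical matrix* on $\mathcal T\times\mathcal O$ sends $1/3$ from each of the $q$ disjoint triples to each of its elements. It matches the other $2q$ triples to the dummies. The next lemma says that a no-instance has nothing close to this.

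For $\mathbf X\in\mathbb R_+^{\mathcal T\times\mathcal O}$, let $v_j$ and $\tau_j$ be the sum and the spill of column $j$. Let $\tau\doteq\sum_j\tau_j$, and let $\xi$ be the total mass on foreign pairs. A column is *deficient* if it is an element with $v_j<1/4$ or a dummy with $v_j<11/12$. Let $F$ be the number of deficient columns.

**Lemma 2.** *In a no-instance, every such $\mathbf X$ with row sums at most one satisfies $F+12\tau+6\xi\ge\varepsilon_0q/3$.*

*Proof.* Choose a largest entry in each column, and say that its row *owns* the column. Suppose that column $j$ is not deficient and $\tau_j<1/12$. Then this entry exceeds $1/6$ for an element and $5/6$ for a dummy. Call $j$ *good* if in addition the entry is allowed. The number $b=b_{\mathcal E}+b_{\mathcal D}$ of elements and dummies that are not good is at most $F+12\tau+6\xi$.

A triple that owns a good dummy owns no other good column. So the good elements are covered by the remaining $q+b_{\mathcal D}$ triples. Deleting $b_{\mathcal D}$ of these leaves $q$ triples that cover at least $3q-3b$ elements.

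List these triples in any order. A triple that meets an earlier one adds at most two new elements, so at most $3b$ triples do so. The others are disjoint, and hence $3b\ge\varepsilon_0q$. ∎

## B Proofs

### Proof of Proposition 1

For small $\delta>0$, take
$$\mathbf B=-2^{-\beta}\begin{pmatrix}1&\delta\\\delta&\delta^3\end{pmatrix}.$$
Balancing preserves the cross-ratio of the seed. The diagonal entries $x$ of the balanced matrix therefore satisfy $x^2/(1-x)^2=\delta^{1/\beta}$. As $\delta\to0$, its value $\Phi_{\mathbf B}$ tends to zero, whereas the identity has value below $-2^{-1/2}$. Since $2^{-3/2}>1/3$, the claim follows from (3). By continuity, $\mathbf M$ may be taken rational. ∎

### Proof of Theorem 1, Part 1

**Step 1: the instance.** Let $n=6q$. The rows are $3q$ *hub rows* and the $3q$ triples. The columns are $q$ *hub columns* and the $5q$ outer columns.

Take orthonormal vectors $\mathbf w$ and $(\mathbf e_j)_{j\in\mathcal E}$, and let $\Lambda\doteq10^5$. Place triple $T$ at $\sum_{j\in T}\mathbf e_j$, element $j$ at $\mathbf e_j+\mathbf w$, all dummies at $\mathbf 0$, and all hub rows and columns at $\Lambda\mathbf w$. The squared distances $\rho^2$ are:

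| | hub column | element | dummy |
|---|---|---|---|
| hub row | $0$ | $(\Lambda-1)^2+1$ | $\Lambda^2$ |
| triple | $\Lambda^2+3$ | $3$ if allowed, $5$ if foreign | $3$ |

Let $L\doteq10^{-2}$. Choose $a>0$ so that $a\rho^p=L$ between a hub row and an element, and let $\ell\doteq a\,3^{p/2}$. Then $10^{-12}\le\ell\le10^{-4}L$. Define $B^\circ_{ij}\doteq a\rho(i,j)^p$, except that hub–hub entries are $-n^{-\beta}$. For both values of $p$, all entries are at most one, and they satisfy:

| | hub column | element | dummy |
|---|---|---|---|
| hub row | $-n^{-\beta}$ | $L$ | $\ge L+\ell/4$ |
| triple | $\ge L$ | $\ell$ if allowed, $\ge5\ell/4$ if foreign | $\ell$ |

Write $\Phi\doteq\Phi_{\mathbf B^\circ}$. In a yes-instance, use the canonical matrix on the triple rows. Let each hub row send $2/3$ to a distinct element and $1/(3q)$ to every hub column. The result is doubly stochastic and has value
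$$\Phi_0\doteq\Phi_{\rm hub}+\ell(3^\beta+2)q,\qquad\Phi_{\rm hub}\doteq3q\big(L(2/3)^\alpha-6^{-\beta}3^{-\alpha}\big).$$

Now let $\mathbf X$ be any doubly stochastic matrix. Define $v_j,\tau,\xi,F$ from its $\mathcal T\times\mathcal O$ block. Let $\xi_1$ be the mass from hub rows to dummies, and $\xi_2$ the mass from triples to hub columns. For a hub row $i$, let $y_i$ be its mass on hub columns, and $\eta_i$ the spill of $(X_{ij})_{j\in\mathcal O}$. Put
$$R\doteq\sum_i\big((y_i-\tfrac13)^2+\eta_i\big).$$
The hub columns have total mass $q$, so $\sum_i(y_i-\frac13)=-\xi_2$.

**Step 2: the cost of the hub rows.** By concavity, the entries of row $i$ on hub columns satisfy $\sum_jX_{ij}^\alpha\le q^\beta y_i^\alpha$. With Lemma 1(a, d), the row therefore contributes at least
$$-6^{-\beta}y_i^\alpha+L(1-y_i)^\alpha+\tfrac{L\beta}2\eta_i+\tfrac\ell4\sum_{j\in\mathcal D}X_{ij}.$$
Apply Lemma 1(c) to the first term at $1/3$ and to the second at $2/3$. Both linear terms are negative multiples of $y_i-\frac13$, so their sum over $i$ is nonnegative. The coefficient of $(y_i-\frac13)^2$ is $\beta(6^{-\beta}/4-6L)\ge L\beta/2$. The hub rows thus contribute at least
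$$\Phi_{\rm hub}+\tfrac{L\beta}2R+\tfrac\ell4\xi_1.\tag{4}$$

**Step 3: the residual demands.** Call an entry from a hub row to an outer column *big* if it exceeds $1/2$, and *small* otherwise. Each row and each column has at most one big entry.

A hub row without a big entry satisfies $(y_i-\frac13)+\eta_i\ge\frac16$, so it adds at least $1/144$ to $R$. The number $N$ of such rows is at most $144R$. Let $\omega_j$ be the mass of the small entries in column $j$. Then
$$\omega\doteq\sum_{j\in\mathcal O}\omega_j\le\sum_i\eta_i+N\le145R.$$

Let $\mathcal W$ be a set of $3q$ outer columns that contains the $3q-N$ columns with a big entry. If $X_{ij}$ is big, then
$$v_j-\tfrac13=(y_i-\tfrac13)+\eta_i-\omega_j.$$
Square this identity and use $\eta_i,\omega_j\le1$. Bounding the terms of the other $N$ columns by one gives
$$V\doteq\sum_{j\in\mathcal W}(v_j-\tfrac13)^2\le3R+3\omega+N\le582R.$$
For $j\in\mathcal O\setminus\mathcal W$, we have $v_j=1-\omega_j$.

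**Step 4: the cost of the triple rows.** By Lemma 1(a, d), applied to columns, these rows contribute at least
$$L\xi_2+\tfrac\ell4\xi+\tfrac{\ell\beta}2\tau+\ell\sum_{j\in\mathcal O}v_j^\alpha.\tag{5}$$
Let $\omega'\doteq\sum_{j\in\mathcal O\setminus\mathcal W}\omega_j\le\omega$. Since $\sum_{\mathcal O}v_j=3q-\xi_2$, we have $\sum_{\mathcal W}(v_j-\frac13)=\omega'-\xi_2$.

Use Lemma 1(c) at $1/3$ on $\mathcal W$, and $v_j^\alpha\ge v_j$ elsewhere. The tangent slope $g\doteq\alpha3^\beta$ lies in $[1-\beta,2]$, so
$$\begin{aligned}\sum_{j\in\mathcal O}v_j^\alpha&\ge(3^\beta+2)q+g(\omega'-\xi_2)-\omega'-6\beta V\\&\ge(3^\beta+2)q-2\xi_2-\beta(\omega+6V).\end{aligned}$$
Here $\omega+6V\le3637R$, while $L/2\ge5000\ell$. Adding (4) and (5), and using $\beta\le1/2$, gives
$$\Phi(\mathbf X)-\Phi_0\ge\tfrac{\ell\beta}2(R+\tau+\xi+\xi_1).\tag{6}$$

**Step 5: the gap.** We have $|\mathcal E\setminus\mathcal W|=|\mathcal D\cap\mathcal W|\le N+2\xi_1$. At most $144V$ columns of $\mathcal E\cap\mathcal W$ are deficient, and at most $12\omega$ columns of $\mathcal D\setminus\mathcal W$ are. Hence
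$$F\le2N+4\xi_1+144V+12\omega\le10^5(R+\xi_1).$$
In a no-instance, Lemma 2 now gives $10^5(R+\tau+\xi+\xi_1)\ge\varepsilon_0q/3$. By (6), there is an absolute constant $\gamma_0\in(0,1)$ such that
$$\min\Phi\le\Phi_0\ \text{ in a yes-instance},\qquad\min\Phi\ge\Phi_0+\gamma_0\beta n\ \text{ in a no-instance}.\tag{7}$$
Take $\mathbf B\doteq\theta\mathbf B^\circ$ with $\theta\doteq\min\{1,s_0\}/2$. Then $s\le s_0/2$. By Remark 1, the gap in $\min C$ is at least $\gamma_0\min\{1,s_0\}/(4\lambda)$.

**Step 6: the costs are Euclidean.** On the $2n$ rows and columns, let $\delta_2$ be the discrete metric. Let $\delta_1$ agree with $\delta_2$, except that it vanishes inside the hub. By (2), $\mathbf M$ is a positive multiple of the row–column block of
$$\psi\doteq\theta a\rho^p+\theta n^{-\beta}\delta_1+(1-\theta)n^{-\beta}\delta_2.$$

Squared Euclidean distance matrices form a convex cone. It contains $\rho^2$, and it contains $\delta_1$ and $\delta_2$, which come from regular simplices. It also contains $\rho$, because the square root of a Euclidean distance is Euclidean (Schoenberg 1937). For $p=2$, the cone thus contains $\psi$. For $p=1$, the entrywise identities $\rho\delta_1=\rho\delta_2=\rho$ and $\delta_1\delta_2=\delta_1$ show that it contains $\psi^2$.

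Finally, we round $\mathbf M$ to rationals. Changing each entry by at most $\delta$ changes $C$ by at most $n^2\delta$. Polynomially many bits therefore preserve half the gap and the bound $s\le s_0$. They also preserve membership in the cone: $\delta_2$ enters with positive weight, and its centered Gram matrix is half the identity on $\mathbf 1^\perp$. ∎

### Proof of Theorem 1, Part 2

Let $A\doteq4/\gamma_0$ and $\zeta\doteq1/(2A)$. Consider the $2n\times2n$ matrix
$$\mathbf B^\bullet\doteq\begin{pmatrix}\zeta\mathbf B^\circ&\mathbf 0\\\mathbf 0&-n^{-\beta}\mathbf 1\mathbf 1^\top\end{pmatrix}.$$
We claim that
$$\zeta\big(\min\Phi-\gamma_0\beta n/2\big)-n\ \le\ \min\Phi_{\mathbf B^\bullet}\ \le\ \zeta\min\Phi-n.\tag{8}$$
A block diagonal matrix with a constant lower block gives the upper bound.

For the lower bound, take a doubly stochastic matrix with mass $z$ in each off-diagonal block. By concavity, its lower right block contributes at least
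$$-n^\beta(n-z)^\alpha\ge-n+z/2.$$
Its upper left block $\mathbf X$ can be completed greedily to a doubly stochastic matrix $\mathbf X+\mathbf W$, where $\mathbf W\ge0$ has mass $z$ and at most $2n$ nonzero entries. Since $B^\circ_{ij}\le1$, subadditivity and the weighted AM–GM inequality give
$$\Phi(\mathbf X+\mathbf W)-\Phi(\mathbf X)\le(2n)^\beta z^\alpha=(2nA^{-\alpha/\beta})^\beta(Az)^\alpha\le2\beta n/A+Az.$$
After multiplication by $\zeta$, the term $Az$ cancels the term $z/2$. This proves (8), and so half of the gap (7) survives, scaled by $\zeta$.

Replace the entries of the two zero blocks by $-\zeta\gamma_0\beta/(16n)$. This changes every value by at most $\zeta\gamma_0\beta n/8$. Then multiply the matrix by $\theta$. Its entries exceed $-(2n)^{-\beta}$, so it defines an instance with $s\le s_0/2$ and gap $\Omega(\theta/\lambda)$. We round as before, preserving signs.

The seed is supported on the hub–hub entries and on the three new blocks. There is a doubly stochastic matrix with exactly this support. To build it, put $1/n$ on each hub–hub entry, spread the remainder of each old row and column evenly over its off-diagonal block, and fill the lower right block with a positive constant. A nonnegative matrix with the same support as a doubly stochastic matrix is diagonally equivalent to one (Sinkhorn and Knopp 1967). ∎

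### Proof of Theorem 1, Part 3

The rows are the triples, each of mass $1/(3q)$, and $2q$ rows of mass zero. The columns are the elements, of mass $1/(9q)$, and the dummies, of mass $1/(3q)$. Put
$$\mu\doteq\frac{s_0(3q)^\alpha}{8q(1-t)}.$$
Let $M'_{ij}=\mu/2$ on allowed pairs and $M'_{ij}=\mu$ elsewhere. This defines a matrix $\mathbf M>0$. Since $\|\tilde{\mathbf r}\|_1+\|\tilde{\mathbf c}\|_1\le8q(3q)^{-\alpha}$, we have $s\le s_0/2$.

For any plan, $\mathbf X\doteq3q\mathbf P$ has $v_j=1/3$ on $\mathcal E$ and $v_j=1$ on $\mathcal D$, so $F=0$. By Lemma 1(a, d),
$$\langle\tilde{\mathbf P},\mathbf M'\rangle\ge\tfrac\mu2(3q)^{-\alpha}\big((3^\beta+2)q+\tfrac\beta2\tau+\xi\big).$$
The canonical matrix of a yes-instance gives equality with $\tau=\xi=0$. In a no-instance, Lemma 2 gives $\frac\beta2\tau+\xi\ge\beta\varepsilon_0q/72$. By (1), the gap in $\min C$ is at least $\alpha\varepsilon_0s_0/(1152\lambda)$. We round as before. ∎

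### Proof of Theorem 2

Every plan has $P_{ij}\le u_{ij}$. Lemma 1(a) therefore gives
$$0\le P_{ij}^\alpha-u_{ij}^{-\beta}P_{ij}\le\beta u_{ij}^\alpha,$$
and in particular $\min G\le\min\langle\tilde{\mathbf P},\mathbf M'\rangle$.

The ellipsoid method minimizes $G$ to any precision within the stated time (Grötschel, Lovász, and Schrijver 1988). Step 2 takes at most $n^2$ rounds. Working with sufficiently precise rational coefficients, we obtain a plan with $G(\mathbf P)\le\min G+\varepsilon$ in which the positive entries of the support form a forest.

Root each tree and charge each edge to its child endpoint. No row or column is charged twice, so the sum of $u_{ij}^\alpha$ over the forest is at most $\|\tilde{\mathbf r}\|_1+\|\tilde{\mathbf c}\|_1$. Since $\beta=\alpha(1-t)$, we get $\langle\tilde{\mathbf P},\mathbf M'\rangle\le G(\mathbf P)+2\alpha s$. The claim follows from (1). ∎

### Proof of Proposition 2

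**Step 1: the sampler.** Form the $k$-regular bipartite multigraph with $kX_{ij}$ distinguishable edges between row $i$ and column $j$.

To *split* an $m$-regular bipartite multigraph, with $m$ even, pair the edges at each vertex uniformly and independently. Each edge then has one partner at its row and one at its column, so the pairs link the edges into cycles of even length. Color each cycle alternately red and blue, choosing between the two colorings by a fair coin. Both color classes are $m/2$-regular.

The sampler splits and keeps the red class, $\log_2k$ times. This takes $O(nk)$ steps and leaves a perfect matching $\Sigma$, which defines $\pi$.

**Step 2: the entropy of $\Sigma$.** For the analysis, split both classes at every stage. This gives a random ordered partition of the edges into $k$ perfect matchings. Exchanging red and blue preserves the law of a split, so each of these matchings has the law of $\Sigma$. In particular, each edge lies in $\Sigma$ with probability $1/k$, and $\Pr[\pi(i)=j]=X_{ij}$.

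A split can produce a given coloring only if every pair joins a red edge to a blue one. At one vertex this has probability
$$\frac{(m/2)!}{(m-1)!!}=2^{m/2}\Big/\binom m{m/2}.$$
The final partition determines all intermediate colorings, and there are $k/m$ splits of degree $m$. Each partition therefore has probability at most
$$\prod_{m=2,4,8,\dots,k}\left(2^{m/2}\Big/\binom m{m/2}\right)^{2nk/m}=\left(\frac{k^{k/2}}{k!}\right)^{2n}\le\left(\frac{e^2}k\right)^{nk}.$$
So the partition has entropy at least $nk(\ln k-2)$. By subadditivity, $\mathrm H(\Sigma)\ge n\ln k-2n$.

**Step 3: conditioning.** Let $\Sigma_i$ be the edge of $\Sigma$ at row $i$, which is uniform on $k$ edges. Since $\pi(i)$ is a function of $\Sigma_i$,
$$\sum_i\mathrm I(\pi(i);Z)\le n\ln k-\sum_i\mathrm H(\Sigma_i\mid Z)\le n\ln k-\mathrm H(\Sigma\mid Z)\le2n+\mathrm H(Z).\qquad∎$$

### Proof of Theorem 3

**Step 1: interpolation.** On $[0,1/k]$, Lemma 1(a) gives $x^\alpha-h(x)\le\beta k^{-\alpha}$. On a grid interval $[x_0,2x_0]$, the interpolation error is at most $\frac18x_0^2\cdot\alpha\beta x_0^{\alpha-2}$. Thus
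$$0\le x^\alpha-h(x)\le\beta k^{-\alpha}+\beta x^\alpha/8.$$
Let $\mathbf W$ be an $n\times n$ matrix with entries in $[0,1]$ and mass at most $n$. Then $\sum W_{ij}^\alpha\le n^{1+\beta}$. Nonpositive entries satisfy $|B_{ij}|\le n^{-\beta}$, and $k\ge n/2$. Hence
$$0\le\sum\nolimits_-B_{ij}\big(h(W_{ij})-W_{ij}^\alpha\big)\le\tfrac{17}8\beta n.\tag{9}$$
On positive entries we use $x\le x^\alpha$. The minimizer $\mathbf X$ of $G_h$ therefore satisfies
$$G_h(\mathbf X)\le\min\Phi_{\mathbf B}+\tfrac{17}8\beta n.\tag{10}$$

**Step 2: a candidate for the second flow.** Let $\mathbf\Pi$ be the matrix of $\pi$, let $Z\doteq(\mathcal I,\mathcal J)$, and put $\bar{\mathbf Y}\doteq\mathbb E[\mathbf\Pi\mid Z]$. Given $Z$, the nonpositive entries of $\pi$ always form a perfect matching between $\mathcal I$ and $\mathcal J$. So the restriction of $\bar{\mathbf Y}$ to nonpositive entries is feasible in Step 3 of the algorithm. Also $\mathbb E\bar{\mathbf Y}=\mathbf X$.

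For $X_{ij}>0$, put $\kappa_{ij}\doteq\mathbb E[\bar Y_{ij}\ln(\bar Y_{ij}/X_{ij})]$, which is nonnegative by Jensen's inequality. We have $\sum_j\kappa_{ij}=\mathrm I(\pi(i);Z)$, and $Z$ takes at most $4^n$ values. By Proposition 2,
$$\sum_{ij}\kappa_{ij}\le(2+2\ln2)n.$$

Every nonzero $X_{ij}$ is at least $1/k\ge1/n$, so $|B_{ij}|X_{ij}^{-\beta}\le1$ on nonpositive entries. Lemma 1(b) then gives
$$\mathbb E[B_{ij}\bar Y_{ij}^\alpha]\le B_{ij}X_{ij}^\alpha+\beta\kappa_{ij}\le B_{ij}h(X_{ij})+\beta\kappa_{ij}.\tag{11}$$
Entries with $X_{ij}=0$ have $\bar Y_{ij}=0$ and contribute nothing.

**Step 3: the error.** Let $\hat{\mathbf X}$ be the output before division by $n$. It is zero or one on positive entries. By the optimality of $\mathbf Y$ and both sides of (9),
$$\Phi_{\mathbf B}(\hat{\mathbf X})\le\sum\nolimits_+B_{ij}\Pi_{ij}+\sum\nolimits_-B_{ij}\bar Y_{ij}^\alpha+\tfrac{17}8\beta n.$$
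Taking expectations and using (10) and (11), we obtain
$$\mathbb E\,\Phi_{\mathbf B}(\hat{\mathbf X})-\min\Phi_{\mathbf B}\le\big(\tfrac{17}4+2+2\ln2\big)\beta n<7.7\,\beta n.$$

**Step 4: precision and running time.** On a nonpositive entry, $B_{ij}h$ is convex with $O(\log n)$ linear pieces. Represent the pieces by parallel arcs. In units of $1/k$, all capacities and demands are integers at most $k$, so both flow problems have integral minimizers.

Round the arc costs to multiples of $\beta/100$. The total flow is at most $n$, so each minimization loses at most $\beta n/50$. The expected excess stays below $8\beta n$, and Remark 1 gives error at most $8/\lambda$.

After scaling, the costs are integers of size $O((1+s)/\beta)$. An exact minimum-cost flow on $m$ arcs, with integer capacities and demands at most $U$ and integer costs at most $U'$ in absolute value, can be found in time $m^{1+o(1)}\log U\log U'$ (van den Brand et al. 2023). Here $m=O(n^2\log n)$, and sampling takes $O(n^2)$ steps. ∎
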